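# Tight Bounds on Counting Linear Regions of Rectifier Networks with Short Parity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We can bound the number of linear regions of a rectifier network from below by adding random parity constraints to its activation patterns until no pattern is left. The method is fast when each constraint involves few units, but it has not been clear what it then measures. We answer this question for a hidden layer of $n$ units in general position on $d$ inputs. With constraints of size $k$, the logarithm of the bound is $(1+o(1))\,d\log N$ as $N=\min\{k\log k,\,n/d\}$ grows, uniformly over all weights and dimensions. The error is $O(d)$ once $k$ is at least a constant times $\log 2d$. Hence short constraints measure the input dimension of a wide layer and ignore its width. Our main tool is a converse to Haussler's packing lemma that holds, with an absolute constant, for every hyperplane arrangement in general position. We also obtain a lower bound for deep networks with arbitrary weights, which folding networks attain to first order.

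## 1 Introduction

A network of rectified linear units (ReLUs) is affine on each set of inputs that activate the same units. These sets are called linear regions, and their number is a common measure of expressiveness (Montúfar et al. 2014). They can be enumerated by mixed-integer programming (Serra, Tjandraatmadja, and Ramalingam 2018), but only for small networks.

Serra and Ramalingam (2020) proposed the algorithm `MIPBound` as a faster alternative. It adds random parity (XOR) constraints on $k$ units each until no activation pattern satisfies them all. The number of constraints that the network survives is a probabilistic lower bound on the logarithm of the number of regions. In their experiments the bound improves as $k$ goes from 2 to 5, and the curves for these sizes have similar shapes. They therefore suggest that very short constraints may suffice to compare networks.

The bound is valid for every $k$, but validity says nothing about its value. We ask which property of a network is measured by constraints of size $k$.

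### 1.1 Linear Regions and Hamming Distance

The regions of one hidden layer are the cells of a hyperplane arrangement. In general position, their number does not depend on the weights (Zaslavsky 1975). Neither does the chance that some region satisfies random constraints on distinct single units, and about $2d$ such constraints can be met (Cover 1965).

Longer constraints are sensitive to the Hamming distances between activation patterns, which do depend on the weights. Haussler (1995) showed that $e(d+1)(2e/\varepsilon)^d$ balls of radius $\varepsilon n$ always cover the patterns. Lower bounds of the same form are known for halfspaces under the uniform distribution (Long 1995) and under log-concave distributions (Balcan and Long 2013). We need one that makes no assumption beyond general position. We also build on Aronov, Matoušek, and Sharir (1994), who bounded the sum of squares of cell complexities by $O(n^d\log^{\lfloor d/2\rfloor-1}n)$ for fixed $d$.

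### 1.2 Counting with Short Parity Constraints

`MIPBound` follows the MBound algorithm of Gomes, Sabharwal, and Selman (2006). Later work asked how long the constraints must be to approximate the size of an arbitrary set within a constant factor (Ermon et al. 2014; Zhao et al. 2016; Achlioptas and Theodoropoulos 2017; Meel and Akshay 2020). Zhao et al. also give bounds for every length, based on the worst shape of a set of given size. Boreale and Gorla (2019) use the minimum distance of the set, which equals 1 for an arrangement. As we explain in Section 8, an analysis based on size alone guarantees only $O(d)$ constraints for a very wide layer.

A related problem is the storage capacity of parity machines. Mitchison and Durbin (1989) bounded it by counting, and Barkai, Hansel, and Kanter (1990) studied it for random inputs with the replica method. Our upper bound is the same counting argument. Our lower bounds hold for every arrangement in general position, and only the constraints are random.

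### 1.3 Contributions of This Paper

Our main technical contributions are these:

(i) We determine how many constraints of size $k$ a generic hidden layer survives. The answer is $d\log N$ for $N=\min\{k\log k,n/d\}$, with error $O(d\sqrt{\log N})$ for every $k$ and $O(d)$ for $k\ge C_0\log 2d$. See Theorem 9.

(ii) We show that covering the patterns of any arrangement in general position takes at least $(2000\varepsilon)^{-d}$ balls of radius $\varepsilon n\ge d$. Haussler's bound is thus tight for each such arrangement, up to an absolute constant in the base. See Theorem 5 and Corollary 6.

(iii) We bound the same quantity from below for deep networks with any weights and any domain. A network with $L$ wide layers and nearly the maximum number of regions survives about $dL\log k$ constraints or more. See Theorem 10.

## 2 Preliminaries and Notations

Logarithms are binary, except for $\ln$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\Phi_d(n)=\sum_{j\le d}\binom nj$, which is at most $(en/d)^d$ for $n\ge d$.

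A network has inputs $x\in\mathbb X\subseteq\mathbb R^d$ and $n$ hidden units with preactivations $g_i(x)$. The *activation pattern* $z(x)\in\{0,1\}^n$ has $z_i(x)=1$ if and only if $g_i(x)>0$. Let $\mathcal Z=z(\mathbb X)$. We identify regions with patterns, and $\eta=\log|\mathcal Z|$ is the Minimum Activation Pattern Size (MAPS) of Serra and Ramalingam.

A *parity constraint* of size $k$ requires $\sum_{i\in U}z_i\equiv\beta\pmod 2$, where $U$ is a uniformly random set of $k$ units and $\beta$ is an independent fair bit. We assume $2\le k\le n/2$. Given a sequence of independent constraints, let $T_k$ be the largest $r$ such that some $z\in\mathcal Z$ satisfies the first $r$. After many runs, the exponent reported by `MIPBound` is within an additive constant of a median of $T_k$.

An arrangement in $\mathbb R^d$ is *simple* if every $j\le d$ hyperplanes meet in a flat of dimension $d-j$ and no $d+1$ meet. It then has $\Phi_d(n)$ regions. Each set $B$ of $d$ hyperplanes defines a vertex $v_B$, which lies on $2^d$ regions. We write $f(z)$ for the number of vertices of region $z$, so that $f(z)\ge1$ when $n\ge d$.

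A network is *generic* if it has one hidden layer, its hyperplanes $g_i=0$ form a simple arrangement, and all vertices are interior to $\mathbb X$. In that case $\mathcal Z$ is the set of all regions.

The patterns of arbitrary affine functions on $\mathbb R^d$ are always among the regions of a simple arrangement. To see this, pick one input for each pattern, lower all biases slightly so that no chosen input lies on a hyperplane, and then perturb the coefficients.

## 3 Counting and Distances Between Patterns

Let $z,z'$ be independent samples from a distribution on $\mathcal Z$, and let $\operatorname{dist}$ denote Hamming distance. Define
$$t=1-\frac{2\operatorname{dist}(z,z')}{n},\qquad \theta=\frac{1-|t|}{2},\qquad \rho=\mathbb E_U(-1)^{\sum_{i\in U}(z_i+z_i')}.$$
Thus $\theta n$ is the distance from $z$ to the nearer of $z'$ and its complement.

**Lemma 1.** *We have $\Pr[T_k\ge r]\ge1/\mathbb E(1+\rho)^r$. Moreover,*
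$$|\rho|\le\min\{1-\theta,\ t^2+k/n\}^{k/2}\le e^{-k\theta/2}.\tag{1}$$

*Proof.* Let $X$ be the mass of the patterns that satisfy the first $r$ constraints. Then $\mathbb EX=2^{-r}$ and $\mathbb EX^2=4^{-r}\,\mathbb E(1+\rho)^r$. The first claim follows from $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2$.

For the second we use a known argument (see Tao 2023). Let $s_j$ be the $j$-th elementary symmetric mean of the $n$ signs $(-1)^{z_i+z_i'}$. Then $s_1=t$, $s_2=(nt^2-1)/(n-1)$, and $s_k=\rho$. Differentiating the polynomial with these roots $n-k$ times gives $k$ real numbers with the same means $s_1,\dots,s_k$. The arithmetic-geometric mean inequality for their squares yields
$$|\rho|^{2/k}\le ks_1^2-(k-1)s_2=t^2+\frac{k-1}{n-1}(1-t^2).$$
This is at most $t^2+k/n$. It is also at most $(1+t^2)/2=1-2\theta(1-\theta)\le1-\theta$. ∎

We therefore look for distributions under which $\theta$ is rarely small. The next lemma handles the closest pairs and is proved in Appendix A.

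**Lemma 2.** *There is an absolute constant $N_0$ with the following property. Let $N_0\le N\le k\log k$ and $1\le A\le N^{0.01}$, and let $D$ be an integer with $0.99d\le D\le d$. Suppose that*
$$\Pr[\theta\le u]\le\big(A(u+1/N)\big)^D\quad\text{for all }u\ge0.\tag{2}$$
*Then $r=\lfloor D\log(N/(13A))\rfloor-10$ satisfies $\mathbb E\big[(1+\rho)^r\,\mathbf 1\{\theta\le2\sqrt N/k\}\big]\le0.002$.*

## 4 Analytical Upper Bound

The first $r$ constraints involve at most $rk$ units, so they cannot distinguish patterns that agree on those units.

**Proposition 3.** *With probability at least $0.999$, we have $T_k\le\eta+10$. Suppose that, for some $D\ge1$, every set of $q$ units shows at most $(e(1+q/D))^D$ patterns. Then, with probability at least $0.999$,*
$$T_k\le D\log(k\log k)+16D.$$

*Proof.* A fixed pattern survives $r$ constraints with probability $2^{-r}$, which gives the first claim. For the second, condition on the sets $U$ and take $r=\lceil D\log(k\log k)+16D\rceil$. Then $1+rk/D\le20k\log k$, and so
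$$\Pr[T_k\ge r]\le2^{-r}\big(e(1+rk/D)\big)^D\le(20e/2^{16})^D<0.001.\qquad∎$$

Any network with one hidden layer satisfies the hypothesis with $D=d$, because $\Phi_d(q)\le\Phi_d(q+d)$.

## 5 Spreading the Activation Patterns

In this section we fix a simple arrangement of $n\ge d$ hyperplanes $g_i(x)=\langle a_i,x\rangle+b_i=0$. One region may have a huge number of vertices, so many vertices may be close together. We avoid this by keeping only vertices at which every corner has a large normal cone.

Forster (2002) proved that, if every $d$ of $n\ge d$ vectors in $\mathbb R^d$ are linearly independent, then an invertible linear map followed by normalization gives
$$|a_i|=1,\qquad\sum_{i=1}^na_ia_i^T=\frac nd\,I.\tag{3}$$
Changing input coordinates and scaling units by positive factors preserve all patterns, so we assume (3). By the Cauchy–Binet formula,
$$\pi(B)=(d/n)^d\det(a_i:i\in B)^2$$
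is a probability distribution on the sets $B$ of $d$ units. Let
$$\|B\|=\max_{|u|=1}\sum_{i\in B}|\langle a_i,u\rangle|.$$
This is the largest length of a vector $\sum_{i\in B}c_ia_i$ with all $|c_i|\le1$.

**Lemma 4.** *If $B$ has distribution $\pi$, then $\mathbb E\|B\|\le21\sqrt d$.*

The proof is given in Appendix B. We call $B$ *round* if $\|B\|\le42\sqrt d$. By Markov's inequality, the round sets have $\pi$-measure at least $1/2$.

**Theorem 5.** *There is a distribution $\mu$ on the regions such that, for every $\sigma\in\{0,1\}^n$ and $w\ge0$,*
$$\mu\{z:\operatorname{dist}(z,\sigma)\le w\}\le\left(\frac{1000(w+d)}{n}\right)^d.$$

*Proof.* Draw $B$ from $\pi$ conditioned on being round, and let $\mu$ be the distribution of $z(v_B)$. Put $\epsilon_i=2\sigma_i-1$. For a set $R$ of units, define
$$Q_R=\{x:\epsilon_ig_i(x)\ge0\text{ for all }i\in R\}.$$

Consider the round sets $B\subseteq R$ with $v_B\in Q_R$. To each of them we attach the parallelotope $\sum_{i\in B}[0,1]\,\epsilon_ia_i$. An interior point of this parallelotope is a linear objective whose unique minimizer over $Q_R$ is $v_B$. Hence the parallelotopes have disjoint interiors.

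All of them lie in the ball of radius $42\sqrt d$, whose volume is at most $(42\sqrt{2\pi e})^d\le174^d$. Their volumes are the values $|\det(a_i:i\in B)|$, which are at most 1 and thus at least their own squares. Consequently,
$$\sum_{B\subseteq R\text{ round},\ v_B\in Q_R}\pi(B)\le(174d/n)^d.\tag{4}$$

We now apply the sampling technique of Clarkson and Shor (1989). Let $R$ contain each unit independently with probability $p=d/(d+w)$. If $\operatorname{dist}(z(v_B),\sigma)\le w$, then $v_B$ violates at most $w$ of the inequalities $\epsilon_ig_i\ge0$, and none of those belongs to $B$. If $B$ is also round, it appears in (4) with probability at least $p^d(1-p)^w\ge(p/e)^d$. Taking expectations in (4) bounds the desired measure by $2(174e(w+d)/n)^d$, and $2\cdot174e<1000$. ∎

**Corollary 6.** *For $\varepsilon\ge d/n$, covering the regions takes at least $(2000\varepsilon)^{-d}$ Hamming balls of radius $\varepsilon n$. Likewise, consider any distribution on $\mathbb R^d$ that gives zero mass to every hyperplane. If each halfspace differs by mass at most $\varepsilon$ from one of $K$ measurable sets, then $K\ge(4000\varepsilon)^{-d}$.*

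*Proof.* The first claim is immediate. For the second, draw $n$ independent points $y_i$. The hyperplanes $\langle y_i,x\rangle=1$ almost surely form a simple arrangement, and its patterns are traces of halfspaces on the sample. For large $n$, Vapnik–Chervonenkis uniform convergence shows that the traces of the $K$ sets cover these patterns with radius $2\varepsilon n$. ∎

Under $\mu$, two patterns may still have a constant correlation $t$, which matters when $k$ is much smaller than $\log d$. For that range we use a second distribution $\nu$. It picks a uniformly random vertex and then one of the $2^d$ regions around it, also uniformly. Thus $\nu(z)=f(z)/\big(2^d\binom nd\big)$.

The next two lemmas show that $\nu$ is almost as well spread as $\mu$ and has small correlations. They are proved in Appendices C and D.

**Lemma 7.** *Consider two simple arrangements of $m$ hyperplanes in $\mathbb R^d$, with vertex counts $f$ and $f'$. Let $1\le s\le d$ be an integer, let $0\le w\le m-d$, and put $q=w/(d+w)$. Then, with the convention $0^0=1$,*
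$$\sum_{z,z'}f(z)f'(z')\,q^{\operatorname{dist}(z,z')}\le C^{d^2/s}\Big(\frac md\Big)^{2d}\Big(\frac{d+w}{m}\Big)^{d-s}.$$

We will use Lemma 7 together with $q^{-w}\le e^d$. Negating all preactivations complements all patterns, so the lemma also covers pairs that are nearly complementary.

**Lemma 8.** *If $n\ge2d$ and $z,z'$ are independent samples from $\nu$, then $\Pr[|t|\ge y]\le8d\,e^{-dy^2/24}$ for $0\le y\le1$.*

## 6 Matching Lower Bound

**Theorem 9.** *There are absolute constants $C$ and $C_0$ such that the following holds. Consider a generic network with $n\ge2d$, and let $N=\min\{k\log k,\ n/d\}$. With probability at least $0.99$,*
$$d\log N-Cd\sqrt{\log N}\ \le\ T_k\ \le\ d\log N+16d.$$
*If $k\ge C_0\log 2d$, then the lower bound can be replaced by $d\log N-Cd$.*

*Proof.* The upper bound follows from Proposition 3 and $\eta\le d\log(en/d)$.

The lower bounds are trivial for bounded $N$, so we assume that $N$ exceeds a large absolute constant. In each of the two cases below we verify (2), take $r\le d\log N$ from Lemma 2, and show that $\mathbb E(1+\rho)^r\le1.005$. Lemma 1 then completes the proof. By Lemma 2, it remains to consider pairs with $\theta>2\sqrt N/k$. For these pairs, (1) gives $|\rho|\le e^{-\sqrt N}$.

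*Case $k\ge C_0\log2d$.* We use $\mu$. Applying Theorem 5 to $z'$ and to its complement gives (2) with $A=2000$ and $D=d$. Hence $r\ge d\log N-Cd$.

Let $\theta_0=10^{-8}$. On the remaining pairs with $\theta\le\theta_0$, we have $(1+\rho)^r\le\exp(re^{-\sqrt N})\le2^d$. By (2), these pairs have probability at most $10^{-4d}$, so they contribute less than $0.001$.

On pairs with $\theta>\theta_0$, we have $(1+\rho)^r\le\exp(re^{-k\theta_0/2})$. Since $r\le2d\log k$, this is at most $1.001$ when $C_0$ is large enough.

*Case $k<C_0\log2d$.* Here $d$ is large as well, and we may assume $k\ge8$ and $d\ge k^2\ge N$. We use $\nu$. Take $s=\lceil d/\sqrt{\log N}\rceil$ and $D=d-s$. Since $\binom nd\ge(n/d)^d$, Lemma 7 with $w=un$ gives
$$\Pr[\theta\le u]\le2e^dC^{d^2/s}(u+d/n)^{d-s}.$$
This inequality is trivial if $u+d/n>1$. Thus (2) holds with $A=C^{\sqrt{\log N}}$, and $r\ge d\log N-Cd\sqrt{\log N}$.

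On the remaining pairs, the geometric mean of the bound $e^{-\sqrt N}$ and the first bound in (1) gives $|\rho|\le e^{-\sqrt N/2}(t^2+k/n)^2$. Put $\delta=2e^{-\sqrt N/2}\log N$. Because $dk^2/n^2\le1$, we obtain
$$(1+\rho)^r\le\exp\big(\delta(dt^4+1)\big).$$
Pairs with $|t|\le d^{-1/4}$ therefore contribute at most $e^{2\delta}\le1.001$. We group the other pairs by $j=\lfloor dt^2\rfloor$. By Lemma 8, they contribute at most
$$\sum_{j\ge\lfloor\sqrt d\rfloor}8d\,e^{\delta(j+2)-j/24},$$
which is below $0.001$ because $\delta$ is small and $d$ is large. ∎

## 7 Deep Networks

Consider now $L$ hidden layers of width $m\ge2d$, so that $n=Lm$. Once the pattern of the earlier layers is fixed, the preactivations of the next layer are affine in $x$. This gives the known bound $\eta\le dL\log(em/d)$ (Montúfar 2017). We denote the gap to this bound by
$$\Delta=dL\log(em/d)-\eta.$$

**Theorem 10.** *Let $M=\min\{k/\log(dLk),\ m/d\}\ge2$. For any weights and any nonempty domain, with probability at least $0.99$,*
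$$T_k\ge dL\log M-2\Delta-CL\big(d\sqrt{\log M}+\log M\big).$$

*Proof.* Let $r$ be the ceiling of the right-hand side. We may assume that $r\ge1$ and that $M$ is large. We may also assume $r\le dL\log k$, since $M\le k$ and $\Delta\ge0$. Put
$$u=\frac2k\ln(1000\,dL\log k),\qquad w=um,\qquad q=\frac{w}{d+w},\qquad s=\Big\lceil\frac{d}{\sqrt{\log M}}\Big\rceil.$$
Then $(d+w)/m=d/m+u\le C/M\le1$.

Fix the patterns of two inputs on layers $1$ to $l-1$. For each of the two, the possible patterns of layer $l$ are among the regions of a simple arrangement. Since $f,f'\ge1$, Lemma 7 bounds the sum of $q^{\operatorname{dist}}$ over all pairs of such continuations. Summing over one layer at a time gives
$$\sum_{z,z'\in\mathcal Z}q^{\operatorname{dist}(z,z')}\le\Big[C^{d^2/s}(m/d)^{2d}(C/M)^{d-s}\Big]^L.$$
The same bound holds with $z'$ complemented.

Now draw $z$ and $z'$ uniformly from $\mathcal Z$. Using $un=wL$ and $q^{-wL}\le e^{dL}$, we obtain
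$$\Pr[\theta\le u]\le2^{1+2\Delta}\Big[e^dC^{d^2/s}(C/M)^{d-s}\Big]^L.$$
We have $d^2/s\le d\sqrt{\log M}$ and $s\log M\le d\sqrt{\log M}+\log M$. Hence the probability above is at most $2^{-r-10}$ if the constant in the theorem is large enough.

For $\theta>u$, inequality (1) gives $r|\rho|\le0.001$. Therefore $\mathbb E(1+\rho)^r\le2^{-10}+e^{0.001}$, and Lemma 1 applies. ∎

The leading term cannot be improved. Let $d$ divide $m$, and consider the folding construction of Montúfar et al. (2014), in which each layer applies a sawtooth with $m/d$ pieces to each of $d$ coordinates. This network has at least $(m/d)^{dL}$ regions, so $\Delta=O(dL)$.

Its units form $dL$ groups, each consisting of thresholds on one scalar. Any $j$ units of a group show at most $j+1$ patterns, so any $q$ units of the network show at most $(1+q/(dL))^{dL}$. Proposition 3 gives $T_k\le dL\log(k\log k)+16dL$. Both bounds are $(1+o(1))\,dL\log k$ when $d$ and $k$ grow, $m\ge dk$, and $\log\log(dL)=o(\log k)$.

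## 8 Consequences for `MIPBound`

**Comparing networks.** Once a generic layer has $dk\log k$ units, further units leave the bound unchanged up to the error in Theorem 9, although $\eta$ keeps growing. The order of two networks can even be reversed. For large $k$, a generic layer with $2d$ inputs and $2d\lceil k\log k\rceil$ units gets about twice the bound of a very wide generic layer with $d$ inputs. Yet the latter can have arbitrarily more regions.

**Choosing the size.** A generic layer has $\eta=d\log(n/d)+O(d)$. As $n/d$ grows, the bound is $(1-o(1))\eta$ if and only if $k\ge(n/d)^{1-o(1)}$. For $k\ge C_0\log2d$, it is within $O(d)$ of $\eta$ if and only if $k=\Omega(n/\eta)$.

**The role of geometry.** The Hamming ball of radius $d$ around the zero vector also shows exactly $\Phi_d(q)$ patterns on every set of $q$ coordinates. If $n$ is very large, the first constraints involve disjoint sets of coordinates, and the ball survives them only while at most $d$ have $\beta=1$. It thus has $T_k=O(d)$, however large the fixed size $k$ is. Theorem 9 therefore cannot be derived from counts of patterns alone.

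## 9 Conclusion

This paper identified what short parity constraints count in a wide generic layer. To first order, the answer is the number of regions that $dk\log k$ of its units would define, whatever the weights are. The reason is that the regions of every simple arrangement are about as well spread in the hypercube as their dimension allows.

We have not proved the $O(d)$ error for $k<C_0\log2d$, and for deep networks we give a lower bound that is attained, not a law for every network. Our constants are also large. The results do not predict the values measured by Serra and Ramalingam, whose experiments use $k\le5$ and layers narrower than the input.

## Appendix A: Contribution of the Closest Pairs

*Proof of Lemma 2.* For large $N_0$, we have $\frac d2\log N\le r\le d\log N$. We also have $k\log N\ge N$. This is clear if $N\le k$, and otherwise $k\log N\ge k\log k\ge N$.

First consider $\theta\le2/k$. By convexity of $\ln(1+e^{-x})$, we have $1+e^{-x}\le2e^{-x/3}$ on $[0,1]$. Thus (1) gives $(1+\rho)^r\le2^re^{-\lambda\theta}$, where $\lambda=rk/6\ge dN/12$.

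Let $\xi$ be an independent exponential variable with mean 1, so that $\mathbb E\xi^D=D!\le D^D$. By (2) and Minkowski's inequality,
$$\mathbb Ee^{-\lambda\theta}=\Pr[\theta\le\xi/\lambda]\le A^D\,\mathbb E(\xi/\lambda+1/N)^D\le(13A/N)^D.$$
By the choice of $r$, these pairs contribute at most $2^{-10}$.

Next consider $2/k<\theta\le2\sqrt N/k$. Here $(1+\rho)^r\le(1+1/e)^r\le N^{0.46d}$. Since $2\sqrt N/k\le2\log N/\sqrt N$, these pairs have probability at most
$$\big(3A\log N/\sqrt N\big)^D\le N^{-0.48D}\le N^{-0.475d}.$$
They contribute at most $N^{-0.015d}\le0.001$. ∎

## Appendix B: Most Sets Are Round

*Proof of Lemma 4.* We sample from $\pi$ one vector at a time, as in Hough et al. (2006). Let $P'$ be the orthogonal projection onto the orthogonal complement of the vectors chosen so far, and let $\ell'$ be its rank. We choose $a_i$ next with probability $(d/n)|P'a_i|^2/\ell'$. These probabilities sum to 1 by (3). An ordered tuple with underlying set $B$ is obtained with probability $\pi(B)/d!$.

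Divide the process into phases. A phase that starts with a projection $P$ of rank $\ell$ chooses the next $\lceil\ell/2\rceil$ vectors. We implement it by rejection sampling. Proposals are independent, and each equals $a_i$ with probability $(d/n)|Pa_i|^2/\ell$. A proposal $a_i$ is accepted with probability $|P'a_i|^2/|Pa_i|^2$, where $P'$ is the current projection.

Accepted vectors have the required distribution, and each proposal is accepted with probability $\ell'/\ell\ge1/2$. The number $K$ of proposals thus satisfies $\mathbb EK\le\ell+1$. We draw them in batches of $\ell$, and the expected number of batches is $\mathbb E\lceil K/\ell\rceil\le(\mathbb EK+\ell-1)/\ell\le2$.

Let $y_1,\dots,y_\ell$ be one batch. For a unit vector $u$, (3) gives $\mathbb E\langle y_j,u\rangle^2\le1/\ell$. Let $\zeta_j$ be independent random signs. Symmetrization and the contraction principle for 1-Lipschitz functions (Ledoux and Talagrand 1991) give
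$$\mathbb E\max_{|u|=1}\sum_j|\langle y_j,u\rangle|\le\sqrt\ell+2\,\mathbb E\max_{|u|=1}\sum_j\zeta_j|\langle y_j,u\rangle|\le\sqrt\ell+2\,\mathbb E\Big|\sum_j\zeta_jy_j\Big|\le3\sqrt\ell.$$

The quantity $\|\cdot\|$ is monotone and subadditive on lists of vectors, and whether a batch is drawn depends only on the past. By Wald's identity, the phase contributes at most $6\sqrt\ell$ to $\mathbb E\|B\|$. The rank at least halves in each phase, so
$$\mathbb E\|B\|\le\frac{6\sqrt d}{1-2^{-1/2}}<21\sqrt d.\qquad∎$$

## Appendix C: Counting Pairs of Nearby Regions

We adapt the deletion argument of Edelsbrunner, Seidel, and Sharir (1993) and of Aronov, Matoušek, and Sharir (1994). We give up $s$ in the exponent so that the induction can advance $s$ dimensions at a time. This keeps the constant under control as $d$ grows.

*Proof of Lemma 7.* Over simple arrangements of $m$ hyperplanes in $\mathbb R^c$, let $V(m,c)$ be the maximum of $\sum_zf(z)^2$. Let $P_j(m,c)$ be the maximum number of ordered pairs of regions at distance exactly $j$. The space $\mathbb R^0$ has one region with one vertex. Restricting a simple arrangement to one of its flats gives a simple arrangement.

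*Step 1: sampling.* Let $R$ contain each hyperplane independently with probability $p$. Suppose that $h$ hyperplanes strictly separate two vertices $v_B$ and $v_{B'}$. With probability at least $p^{2c}(1-p)^h$, the set $R$ contains $B\cup B'$ and none of those $h$ hyperplanes. The two points are then vertices of a common region of $R$. Any two regions around $v_B$ and $v_{B'}$ in the full arrangement are at distance at least $h$. Hence
$$\sum_{z,z'}f(z)f(z')(1-p)^{\operatorname{dist}(z,z')}\le4^cp^{-2c}\,\mathbb EV(|R|,c).\tag{5}$$
Taking $p=1/2$ gives $P_j(m,c)\le2^{4c+j}\max_{m'\le m}V(m',c)$ for $m\ge c$. For $m<c$, we have $P_j(m,c)\le4^c$.

*Step 2: from vertices to large faces.* As in Seidel (1995), fix a generic linear function. At a vertex of a region, at least half of the $c$ edges go up or at least half go down. The vertex is therefore the minimum or the maximum of a face of codimension at most $c/2$. Thus $f(z)$ is at most twice the number of such faces of $z$.

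Take two such faces of $z$, lying on the sets of hyperplanes $I$ and $I'$. Let $J=I\cap I'$ and $i=|J|$. Flipping $z$ on $I\setminus J$ and, separately, on $I'\setminus J$ gives two regions of the arrangement restricted to the flat of $J$. Their distance is $j=|I\triangle I'|\le c-2i$. Given $J$ and these two regions, there are at most $2^{i+j}\le2^c$ choices for $(z,I,I')$. Consequently,
$$V(m,c)\le2^{c+2}\sum_{i\le c/2}\binom mi\sum_{j\le c-2i}P_j(m-i,c-i).\tag{6}$$

*Step 3: deletion.* Consider the pairs at distance $j$ that agree on a given hyperplane. Deleting that hyperplane maps them to pairs at distance $j$, at most two to one. An image has two preimages only if the hyperplane cuts both of its regions, and it then defines a pair at distance $j$ within the hyperplane. Summing over all hyperplanes gives
$$(m-j)P_j(m,c)\le m\big[P_j(m-1,c)+P_j(m-1,c-1)\big].$$
Let $Q_j(m,c)=P_j(m,c)/\binom mj$. For $m>j$ and $c\ge1$, we obtain
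$$Q_j(m,c)\le Q_j(m-1,c)+Q_j(m-1,c-1),\qquad Q_j(j,c)\le2^j.\tag{7}$$

*Step 4: induction.* For $j\le\min\{m,D\}$, we have $\binom mj\Phi_{D-j}(m-j)=\sum_{i=j}^D\binom mi\binom ij$ and $\Phi_j(m)\le2^j\binom mj$. Hence
$$2^{-j}\Phi_D(m)\le\binom mj\Phi_{D-j}(m-j)\le2^D\Phi_D(m).\tag{8}$$

Call $K\ge1$ *valid for $c$* if $P_j(m,c')\le K\Phi_{c'+s}(m)$ for all $m$ and all $j\le c'\le c$. The value 1 is valid for 0. Suppose that $K$ is valid for some $c\le d$. By (6) and (8),
$$V(m,c)\le C^dK\,\Phi_{c+s}(m).\tag{9}$$
Step 1 then gives $P_j(m,c)\le C^dK\Phi_{c+s}(m)$ for the larger range $j\le c+s$. By (8), for such $j$ and all $m\ge j$,
$$Q_j(m,c)\le K'\,\Phi_{c+s-j}(m-j),\qquad\text{where }K'=C^dK\ge2^j.$$
The functions $\Phi$ satisfy Pascal's rule. Induction on $i$ and $m$ in (7) therefore gives $Q_j(m,c+i)\le K'\Phi_{c+i+s-j}(m-j)$ for all $i\ge0$. Applying (8) once more shows that $C^dK$ is valid for $\min\{c+s,d\}$.

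After $\lceil d/s\rceil$ rounds, (9) yields $V(m,d)\le C^{d^2/s}\Phi_{d+s}(m)$ for all $m$.

*Step 5: conclusion.* Take $p=1-q=d/(d+w)$, so that $pm\ge d$. Then
$$\mathbb E\,\Phi_{d+s}(|R|)\le\sum_{i\le d+s}\frac{(pm)^i}{i!}\le e^d(pm/d)^{d+s}.$$
Substituting into (5) proves the lemma when the two arrangements coincide. Finally, $q^{\operatorname{dist}(z,z')}$ is the probability that $z$ and $z'$ agree on $R$, so it is a positive semidefinite kernel. The general case follows from the Cauchy–Schwarz inequality. ∎

## Appendix D: Correlations at a Random Vertex

We combine sampling with the Upper Bound Theorem. Sharper estimates of this type were obtained by Wagner (2006).

Let $h=\lfloor d/2\rfloor$. McMullen's (1970) theorem implies that a $d$-dimensional polytope with at most $d+j+1$ facets has at most $2\binom{h+j+1}{j+1}$ vertices. The same bound holds for a polyhedron defined by $d+j$ inequalities. Indeed, if it has a vertex, one more inequality makes it bounded while keeping all of its vertices.

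*Proof of Lemma 8.* Fix $z'$. Let $B$ be the uniformly random set that defines $z$, and let $J$ be a uniformly random set of $j=\lfloor yd/8\rfloor$ other units. If $z$ agrees with $z'$ on $J$, then $v_B$ is a vertex of the polyhedron that $z'$ defines on $B\cup J$. Given $B\cup J$, the set $B$ is uniform among its subsets of size $d$. The probability of agreement is thus at most
$$\frac{2\binom{h+j+1}{j+1}}{\binom{d+j}{j}}\le2d\prod_{i=1}^j\frac{h+i}{d+i}\le2d\Big(\frac{1+y/8}{2}\Big)^j.$$

Let $E$ be the event that $z$ agrees with $z'$ on at least a fraction $(1+y)/2$ of the $n-d\ge d$ units outside $B$. Given $E$, agreement on $J$ has probability at least
$$\Big(\frac{1+y}2-\frac{j}{n-d}\Big)^j\ge\Big(\frac{1+3y/4}2\Big)^j.$$
Dividing the two bounds gives $\Pr[E]\le2d\,e^{-yj/3}\le3d\,e^{-dy^2/24}$.

The coordinates of $z$ on $B$ are independent fair bits. By Hoeffding's inequality, at least a fraction $(1+y)/2$ of them agree with $z'$ with probability at most $e^{-dy^2/2}$. If $t\ge y$, then this event or $E$ occurs. Applying the same argument to the complement of $z'$ bounds $\Pr[t\le-y]$. ∎

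## References

Achlioptas, D., and Theodoropoulos, P. 2017. Probabilistic model counting with short XORs. In *SAT*.

Aronov, B.; Matoušek, J.; and Sharir, M. 1994. On the sum of squares of cell complexities in hyperplane arrangements. *J. Combin. Theory Ser. A* 65.

Balcan, M.-F., and Long, P. M. 2013. Active and passive learning of linear separators under log-concave distributions. In *COLT*.

Barkai, E.; Hansel, D.; and Kanter, I. 1990. Statistical mechanics of a multilayered neural network. *Phys. Rev. Lett.* 65.

Boreale, M., and Gorla, D. 2019. Approximate model counting, sparse XOR constraints and minimum distance. arXiv:1907.05121.

Clarkson, K. L., and Shor, P. W. 1989. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

Cover, T. M. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14.

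Edelsbrunner, H.; Seidel, R.; and Sharir, M. 1993. On the zone theorem for hyperplane arrangements. *SIAM J. Comput.* 22.

Ermon, S.; Gomes, C. P.; Sabharwal, A.; and Selman, B. 2014. Low-density parity constraints for hashing-based discrete integration. In *ICML*.

Forster, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.

Gomes, C. P.; Sabharwal, A.; and Selman, B. 2006. Model counting: A new strategy for obtaining good bounds. In *AAAI*.

Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

Hough, J. B.; Krishnapur, M.; Peres, Y.; and Virág, B. 2006. Determinantal processes and independence. *Probab. Surveys* 3.

Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Long, P. M. 1995. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks* 6.

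McMullen, P. 1970. The maximum numbers of faces of a convex polytope. *Mathematika* 17.

Meel, K. S., and Akshay, S. 2020. Sparse hashing for scalable approximate model counting: Theory and practice. In *LICS*.

Mitchison, G. J., and Durbin, R. M. 1989. Bounds on the learning capacity of some multi-layer networks. *Biol. Cybern.* 60.

Montúfar, G. 2017. Notes on the number of linear regions of deep neural networks. In *SampTA*.

Montúfar, G.; Pascanu, R.; Cho, K.; and Bengio, Y. 2014. On the number of linear regions of deep neural networks. In *NIPS*.

Seidel, R. 1995. The upper bound theorem for polytopes: An easy proof of its asymptotic version. *Comput. Geom.* 5.

Serra, T., and Ramalingam, S. 2020. Empirical bounds on linear regions of deep rectifier networks. In *AAAI*. arXiv:1810.03370.

Serra, T.; Tjandraatmadja, C.; and Ramalingam, S. 2018. Bounding and counting linear regions of deep neural networks. In *ICML*.

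Tao, T. 2023. A Maclaurin type inequality. arXiv:2310.05328.

Wagner, U. 2006. On a geometric generalization of the Upper Bound Theorem. In *FOCS*.

Zaslavsky, T. 1975. Facing up to arrangements. *Mem. Amer. Math. Soc.* 154.

Zhao, S.; Chaturapruek, S.; Sabharwal, A.; and Ermon, S. 2016. Closing the gap between short and long XORs for model counting. In *AAAI*.
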